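# Pivot-ESD: Expected Squared Difference as a Multiclass Calibration Certificate with Optimal Exponent and Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration loss for mini-batch training should have an unbiased estimator, and a small value of the loss should certify that the model is nearly calibrated. Yoon et al. (2023) introduced the Expected Squared Difference (ESD), gave it an unbiased estimator, and proved that it vanishes exactly when a single confidence score is calibrated. That theorem covers neither nonzero values nor the full prediction vector. We extend ESD to $K$ classes, without hyperparameters, by cutting the simplex along hyperplanes through sampled predictions. With no assumption on the distribution, we prove that (1) the extension has an unbiased estimator from $K+1$ samples and is at least $\frac{2}{K(K+1)}\mathrm{KS}^{K+1}$, where $\mathrm{KS}$ is the largest calibration error on a lower halfspace; (2) no measure with an unbiased estimator achieves a smaller exponent or a smaller batch size; and (3) a variant bounds the swap regret of every decision maker with finitely many actions. For three actions and $K\ge3$, the optimal exponent and batch size are both $2K-1$.

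## 1 Introduction

A classifier is calibrated when its output can be read as the conditional distribution of the label given that output. Users rely on this property whenever they turn predicted probabilities into decisions, and neural networks often lack it. One remedy is to add a calibration measure to the training loss. Since the loss is evaluated on mini-batches, it is natural to ask for a measure that a batch of fixed size estimates without bias.

The ESD of Yoon et al. (2023) is such a measure, and it needs no bins or bandwidth. Their main theorem states that ESD is zero if and only if the confidence score is calibrated. A trained model will not reach zero, however, and decisions usually depend on more than one score. We therefore ask what a small value can certify about the whole prediction vector, for ESD or for any other unbiasedly estimable measure. Our results are the following.

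- We define Pivot-ESD for any number of classes and replace the zero-set theorem by a two-sided inequality (Theorem 1). For the original ESD the inequality reads $\mathrm{KS}^3/3\le\mathrm{ESD}\le\mathrm{KS}^2$, and both constants are sharp.
- We give an unbiased estimator with a finite-sample variance bound (Theorem 2), and we show that Pivot-ESD bounds downstream swap regret (Theorem 3).
- We prove an impossibility result for all unbiasedly estimable measures (Theorem 4).

Together these results give the following values for certifying the regret of decision makers with $A$ actions.

| Setting | Smallest batch size, and best exponent |
|---|---|
| $A=2$, any $K$ | $K+1$ |
| $A=3$, $K\ge3$ | $2K-1$ |
| $K=2$, any $A\ge2$ | $3$ |
| $K=3$, any $A\ge3$ | $5$ |
| $A\ge4$ and $K\ge4$ | between $2K-1$ and $\binom K2+2$ |

## 2 Related Work

**Measures with unbiased estimators** include squared kernel calibration errors (Kumar et al., 2018; Widmann et al., 2019) and the population form of the averaged two-bin error (Hartline et al., 2025). These need two samples. The latter is quadratically related to the distance to calibration of Błasiok et al. (2023), but a small distance does not protect a user who thresholds the prediction (Rossellini et al., 2025). For scalar forecasts, the rankECE of Chatterjee and Barber (2026) is also tuning-free and vanishes exactly at calibration. The smallest sample size that allows unbiased estimation is the degree of Halmos (1946).

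**Measures with decision guarantees** include the KS error (Gupta et al., 2021), the closely related cutoff error (Rossellini et al., 2025), and multiclass decision calibration (Zhao et al., 2021; Gopalan et al., 2024). Bounding regret by the bias on best-response regions is an idea from this literature (see also Roth and Shi, 2024). Bairaktari et al. (2026) handle arbitrarily many actions for binary labels by letting the user round the forecast. These measures are defined through suprema, and their plug-in estimators are consistent but biased. To our knowledge, the best guarantee compatible with unbiased estimation was not known, even for $K=2$.

Several of our **tools** are classical. Cumulative residuals, including residuals over halfspaces, are used in regression diagnostics (Stute, 1997; Escanciano, 2006). Hyperplanes through data points appear in multivariate rank tests (Oja and Paindaveine, 2005). Lemma 1.2 is a form of the packing count of Chazelle and Welzl (1989) and Welzl (1992); compare Aichholzer et al. (2008). We break ties by symbolic perturbation (Edelsbrunner and Mücke, 1990). Hiding information across widely separated scales is familiar from lower bounds for thresholds (Bun et al., 2015).

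## 3 Problem Setup

### 3.1 Calibration Error and Regret

Let $Z$ be a prediction in the simplex $\Delta\subset\mathbb R^K$, let $Y\in\{e_1,\dots,e_K\}$ be the one-hot label, and let $P$ be their joint law. The model is *calibrated* if $\mathbb E[Y\mid Z]=Z$. Put $d=K-1$. When describing sets, we identify $z\in\Delta$ with its first $d$ coordinates, and we write $z_{<i}=(z_1,\dots,z_{i-1})$.

We use the inner product $\langle v,v'\rangle=\frac12\sum_{c=1}^Kv_cv'_c$ and its norm. The residual $R=Y-Z$ then has $\|R\|\le1$, and $\|R\|=|Y_1-Z_1|$ when $K=2$. For a Borel set $C$, let
$$D(C)=\mathbb E[R\,I(Z\in C)],$$
where $I(\cdot)$ is the indicator function.

For $1\le j\le d$, let $\Lambda_j=\{d-j+1,\dots,d\}$. A *cell of depth $j$* is a set
$$C=\{z\in\mathbb R^d:\ z_i\le\ell_i(z_{<i})\ \text{ for all } i\in\Lambda_j\},\tag{1}$$
where each $\ell_i$ is affine ($\ell_1$ is a constant). Cells of depth one are the lower halfspaces. Define
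$$\mathrm{KS}_j=\sup_{C\text{ of depth }j}\|D(C)\|,\qquad q_j=\sum_{i\in\Lambda_j}i,\qquad m_j=q_j+2.$$
Here $q_j$ is the number of parameters of a cell. We have $m_1=K+1$, $m_2=2K-1$ and $m_d=\binom K2+2$. Taking $\ell_i\equiv1$ shows that $\mathrm{KS}_j$ is nondecreasing in $j$.

A decision task with $A$ actions is given by utility vectors $u_1,\dots,u_A\in[-1,1]^K$. The user plays $b(z)$, the first index maximizing $u_b\cdot z$. The worst-case *swap regret* is
$$\mathrm{Reg}_A=\sup_{u}\ \max_{\pi:[A]\to[A]}\mathbb E\big[(u_{\pi(b(Z))}-u_{b(Z)})\cdot Y\big].$$
Duplicating actions shows that it is nondecreasing in $A$.

### 3.2 Calibration Measures for Mini-Batches

An *$m$-sample measure* is a functional of the form
$$\Phi(P)=\mathbb E\,h\big((Z^{(1)},Y^{(1)}),\dots,(Z^{(m)},Y^{(m)})\big)$$
that is nonnegative for every $P$ and zero for every calibrated $P$. The samples are i.i.d. from $P$, and $h$ is any measurable function with $|h|\le1$. Randomized estimators are covered by averaging out their randomness.

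The bound on $h$ is only a normalization, because a function integrable under every $P^m$ is bounded. Otherwise, choose distinct $m$-tuples with $|h|\ge2^{km}$ at the $k$-th, and give each entry of that tuple mass $2^{-k}/m$. This makes $\mathbb E|h|$ infinite.

We say that $\Phi$ *controls* an error $\mathcal E$ if $\inf\{\Phi(P):\mathcal E(P)\ge\varepsilon\}>0$ for every $\varepsilon>0$. It does so *with exponent $\beta>0$* if $\Phi\ge c\,\mathcal E^\beta$ for some $c>0$ and all $P$. A smaller exponent is a stronger certificate.

## 4 Pivot-ESD: A Multiclass Expected Squared Difference

The original ESD cuts the line at an independent prediction and squares the residual accumulated below the cut. We cut with hyperplanes instead. For each $i\in\Lambda_j$, draw a separate group of $i$ independent copies of $Z$, called *pivots*. Let $\hat\ell_i$ be the affine function with $\hat\ell_i(z_{<i})=z_i$ at the pivots of this group. The $q_j$ pivots define a random cell $\hat C$ by (1), and we set
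$$\mathrm{ESD}_j=\mathbb E\,\|D(\hat C)\|^2.\tag{2}$$

This definition suffices when $Z$ has a density. In general, ties are broken as follows. Attach an independent standard Gaussian vector $G\in\mathbb R^d$ to every sample, and put $Z(t)=Z+tG$. Let $\hat C_t$ be the cell defined by the perturbed pivots. Almost surely its coefficients are well-defined rational functions of $t$. Hence $I(z+tg\in\hat C_t)$ is constant for all small $t>0$, and we call this value $\chi(z,g)$. For a fresh sample $(Z,Y,G)$, define
$$\hat D=\mathbb E[R\,\chi(Z,G)\mid\text{pivots}],\qquad \mathrm{ESD}_j=\mathbb E\|\hat D\|^2,\tag{3}$$
where the conditioning includes the pivots' Gaussian vectors. This agrees with (2) when $Z$ has a density. For $K=2$ and atomless $Z$, it is the ESD of Yoon et al. applied to the score $Z_1$.

**Theorem 1.** *For every $K\ge2$, every $1\le j\le d$ and every law $P$,*
$$c_j\,\mathrm{KS}_j^{\,m_j}\ \le\ \mathrm{ESD}_j\ \le\ \mathrm{KS}_j^2,\qquad c_j=\frac{2\prod_{i\in\Lambda_j}i!}{m_j!}.$$
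*Moreover, $\mathrm{ESD}_j=0$ if and only if $\mathbb E[Y\mid Z]=Z$. For halfspaces the inequality reads*
$$\frac{2}{K(K+1)}\,\mathrm{KS}_1^{K+1}\le\mathrm{ESD}_1\le\mathrm{KS}_1^2 .$$

*Proof.* Let $D_t(C)=\mathbb E[R\,I(Z(t)\in C)]$. Dominated convergence gives
$$\mathrm{ESD}_j=\lim_{t\downarrow0}\mathbb E\|D_t(\hat C_t)\|^2.$$
Translates of cells are cells, and $D_t(C)=\mathbb E_G\,D(C-tG)$. Thus $\|D_t(C)\|\le\mathrm{KS}_j$ for every cell of depth $j$, which proves the upper bound.

For the lower bound, replace every $\ell_i$ of a cell by $\ell_i+\eta$. As $\eta\downarrow0$, the new indicator converges pointwise to the old one. For all but countably many $\eta$, the bounding hyperplanes have probability zero. It therefore suffices to prove $\mathrm{ESD}_j\ge c_j\|D(C)\|^{m_j}$ for cells $C$ whose bounding hyperplanes have probability zero. For such a cell, $D_t(C)\to D(C)$.

Fix $t>0$ and put $\varepsilon=\|D_t(C)\|\le1$. Given the pivots, let $\delta_i$ be the probability that $Z(t)$ satisfies exactly one of the $i$-th constraints of $C$ and $\hat C_t$. Since $\|R\|\le1$,
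$$\|D_t(\hat C_t)\|\ge\Big(\varepsilon-\sum_{i\in\Lambda_j}\delta_i\Big)_+ .$$
The $\delta_i$ are independent because they use different pivots. Apply Lemma 1.1 below to the first $i$ coordinates of $Z(t)$. It shows that $\delta_i$ is stochastically dominated by a variable with density $ix^{i-1}$ on $[0,1]$. Dirichlet's integral then gives
$$\mathbb E\|D_t(\hat C_t)\|^2\ \ge\ \int_{[0,1]^{\Lambda_j}}\Big(\varepsilon-\sum_i x_i\Big)_+^2\prod_i ix_i^{i-1}\,dx\ =\ c_j\,\varepsilon^{m_j}.$$
Letting $t\downarrow0$ proves the lower bound.

If the model is calibrated, then $D\equiv0$ and $\mathrm{ESD}_j=0$. Conversely, $\mathrm{ESD}_j=0$ forces $\mathrm{KS}_1=0$. Each coordinate of $D$ is then a finite signed measure that vanishes on every halfspace $\{\theta\cdot z\le s\}$ with $\theta_d>0$. Its Fourier transform vanishes whenever $\theta_d\ne0$, and hence everywhere by continuity. So $D\equiv0$, which is calibration. ∎

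**Lemma 1.1.** *Let $\mu$ be a probability measure with a density on $\mathbb R^i$, and let $H=\{z_i\le\ell(z_{<i})\}$ with $\ell$ affine. Let $\hat H$ be the lower halfspace whose boundary passes through $i$ independent draws from $\mu$. Then*
$$\mathbb P\big(\mu(H\triangle\hat H)\le x\big)\ge x^i\qquad\text{for all }x\in[0,1].$$

*Proof.* Draw $n$ points from $\mu$, and let the first $i$ define $\hat H$. Each point $z$ gives a hyperplane $\{\ell':\ell'(z_{<i})=z_i\}$ in the $i$-dimensional space of affine functions. Almost surely these hyperplanes and the point $\ell$ satisfy the general position hypotheses of Lemma 1.2.

The vertices are the interpolants of the $i$-subsets of points. The hyperplane of any other point separates a vertex from $\ell$ exactly when that point lies in the symmetric difference of the two halfspaces. Let $X_n$ count the points $i+1,\dots,n$ that lie in $H\triangle\hat H$. By Lemma 1.2 and exchangeability,
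$$\mathbb P(X_n\le k)\ge\binom{k+i}{i}\Big/\binom ni\qquad(0\le k\le n-i).$$
For $x<1$, take $k=\lfloor xn\rfloor$. The right side tends to $x^i$, while $X_n/n\to\mu(H\triangle\hat H)$ almost surely. The portmanteau theorem for the closed set $[0,x]$ gives the claim. The case $x=1$ is trivial. ∎

**Lemma 1.2.** *Let $i\ge1$, $k\ge0$ and $n\ge i+k$. Consider $n$ hyperplanes in $\mathbb R^i$ such that any $i$ meet in exactly one point, called a vertex, and no $i+1$ meet. If $\theta$ lies on none of them, then at least $\binom{k+i}{i}$ vertices are strictly separated from $\theta$ by at most $k$ hyperplanes.*

*Proof.* We use induction on $i+k$. For $i=1$, take the $k+1$ points nearest to $\theta$.

For $i\ge2$, the region containing $\theta$ has a facet on some hyperplane $g$. Choose $\theta'$ on this facet and on no other hyperplane. Then $\theta$ and $\theta'$ lie on the same side of every other hyperplane. The traces of the other $n-1$ hyperplanes on $g$ satisfy the hypotheses in dimension $i-1$. This gives $\binom{k+i-1}{i-1}$ suitable vertices on $g$.

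If $k\ge1$, delete $g$ and apply the induction hypothesis with $k-1$. This gives $\binom{k+i-1}{i}$ vertices off $g$. Each is separated from $\theta$ by at most $k$ hyperplanes once $g$ is restored. For $k=0$ this second count is zero. Pascal's identity completes the proof. ∎

The original ESD resolves ties by a weak inequality. The same bounds hold for that convention, and they cannot be improved.

**Proposition 1.** *Let $V\in[0,1]$ be a confidence score and $W\in\{0,1\}$ the corresponding outcome. Put $\rho(\alpha)=|\mathbb E[(W-V)I(V\le\alpha)]|$ and $\mathrm{KS}=\sup_\alpha\rho(\alpha)$. Let $\mathrm{ESD}=\mathbb E\rho(V')^2$, with $V'$ a copy of $V$. Then $\mathrm{KS}^3/3\le\mathrm{ESD}\le\mathrm{KS}^2$. Both bounds are sharp at every value of $\mathrm{KS}$ in $(0,1)$.*

*Proof.* The upper bound is immediate, and $V\equiv1$ attains it.

Let $F$ be the distribution function of $V$, and write $V'=F^{-1}(U)$ with $U$ uniform. Fix $\alpha$, and note that $\rho(\alpha)\le F(\alpha)$. If $U\le F(\alpha)$, then $V'\le\alpha$ and $F(V')\ge U$. Hence $\rho(V')\ge\rho(\alpha)-(F(\alpha)-U)$. Integrating the square over $F(\alpha)-\rho(\alpha)<U\le F(\alpha)$ gives $\mathrm{ESD}\ge\rho(\alpha)^3/3$.

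For sharpness, put mass $1-p$ on a calibrated forecast of $1/2$. Spread mass $p$ uniformly on $(1-\eta,1)$ with $W=0$. Then $\mathrm{KS}=p(1-\eta/2)$ and $\mathrm{ESD}\le p^3/3$. Let $\eta\downarrow0$ with $\mathrm{KS}$ fixed. ∎

### 4.1 An Estimator for Pivot-ESD

Take a batch of $N\ge m_j$ samples and an ordered tuple $S$ of $q_j$ distinct indices to serve as pivots. For $a\notin S$, let $\chi_a$ be the resulting indicator for sample $a$. Define
$$T_S=\frac{\big\|\sum_{a\notin S}\chi_aR^{(a)}\big\|^2-\sum_{a\notin S}\chi_a\|R^{(a)}\|^2}{(N-q_j)(N-q_j-1)},$$
and let $T$ be the average of $T_S$ over all $S$. For $K=2$ and no ties, $T$ is the estimator of Yoon et al.

**Theorem 2.** *Every $T_S$ is unbiased for $\mathrm{ESD}_j$ and satisfies $|T_S|\le1$. In particular, $\mathrm{ESD}_j$ is an $m_j$-sample measure. Furthermore,*
$$\operatorname{Var}T\le\frac{m_j^2}{N}\,\mathrm{ESD}_j+\frac{m_j^4}{2N^2}.$$

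The proof is in Appendix A. The tuples need not be enumerated. Averaging over $B$ independent random tuples preserves unbiasedness and adds at most $1/B$ to the variance.

### 4.2 Guarantees for Downstream Decisions

**Theorem 3.** *Let $A\ge2$ and $j=\min(A,K)-1$. For every law $P$,*
$$\mathrm{Reg}_A\ \le\ \sqrt{8K}\,A\,(2A^2)^j\,\mathrm{KS}_j\ \le\ \sqrt{8K}\,A\,(2A^2)^j\,\big(\mathrm{ESD}_j/c_j\big)^{1/m_j}.$$

The proof, in Appendix B, writes each best-response region as a signed sum of cells. Since $\mathrm{KS}_j\le\mathrm{KS}_d$, the single measure $\mathrm{ESD}_d$ controls $\mathrm{Reg}_A$ for every finite $A$.

## 5 Can Another Measure Do Better?

The next theorem applies to every $m$-sample measure. The function $h$ may be discontinuous and may use bins, ranks, or any optimization over the batch.

**Theorem 4.** *Let $j\in\{1,2\}$ with $j\le d$, and let $\Phi$ be an $m$-sample measure. For every $0<\varepsilon\le2^{-j-2}$,*
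$$\inf\big\{\Phi(P):\ \mathrm{KS}_j(P)\ge\varepsilon\ \text{ and }\ \mathrm{Reg}_{j+1}(P)\ge\varepsilon\big\}\ \le\ 4\binom{m}{m_j}\big(2^{j+2}\varepsilon\big)^{m_j}.$$
*Consequently, if $m<m_j$, then $\Phi$ controls neither $\mathrm{KS}_j$ nor $\mathrm{Reg}_{j+1}$. Whatever the value of $m$, it controls neither with an exponent below $m_j$.*

*Proof.* We place miscalibrated predictions very close to the boundary of a random cell. Their distances to the boundary range over many scales.

**Construction.** Choose $z^*$ in the relative interior of $\Delta$ with $z^*_d,z^*_K>1/3$. Choose $0<r<1/12$ so small that the cube $\mathcal B=\{z:|z_i-z_i^*|\le2r\text{ for }i\le d\}$ lies in $\{z\in\Delta:z_d,z_K\ge1/3\}$. With $v=e_d-e_K$, we have $\|v\|=1$ and $z\pm v/3\in\Delta$ for all $z\in\mathcal B$.

For each $i\in\Lambda_j$, independently draw $\ell_i$ uniformly from the affine functions with $|\ell_i-z_i^*|\le r$ on $[0,1]^{i-1}$. These functions form a convex body in coefficient space, so $\ell_i$ has a density. Fix an integer $L$ and numbers $\eta_i\in(0,r)$, to be chosen later.

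Given $\ell=(\ell_i)$ and $\sigma\in\{-1,0,1\}$, generate a *hidden sample* as follows.

1. Draw a level $\tau$ uniformly from $\{1,\dots,L\}$. Set $\tau_d=\tau$ and, if $j=2$, set $\tau_{d-1}=L+1-\tau$.
2. Draw $\xi_1,\dots,\xi_d$ independently and uniformly from $[-1,1]$. In increasing order of $i$, set
$$Z_i=\begin{cases}z_i^*+r\xi_i,&i\notin\Lambda_j,\\ \ell_i(Z_{<i})-\eta_i^{\tau_i}\xi_i,&i\in\Lambda_j.\end{cases}\tag{4}$$
This gives $Z\in\mathcal B$.
3. Put $s=\prod_{i\in\Lambda_j}\operatorname{sign}\xi_i$, and draw $Y$ with mean $Z+\sigma sv/3$.

Let $p=2^{j+2}\varepsilon$. The law $P_{\ell,\sigma}$ produces a hidden sample with probability $p$, and $Z=Y=e_d$ otherwise. Note that $P_{\ell,0}$ is calibrated.

**The law $P_{\ell,1}$ has large error.** Let $C$ be the cell defined by $\ell$. It excludes $e_d$, because $\ell_d\le2/3$ on $[0,1]^{d-1}$. A hidden sample lies in $C$ exactly when $\xi_i\ge0$ for all $i\in\Lambda_j$. This event has probability $2^{-j}$, and on it $s=1$ almost surely. Hence $D(C)=p2^{-j}v/3$, and $\mathrm{KS}_j\ge\varepsilon$.

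Now consider a task whose first action has utility zero. Its other $j$ actions have expected utilities $f_i(z)=z_i-\ell_i(z_{<i})$ for $i\in\Lambda_j$. These functions are affine on $\Delta$ with values in $[-1,1]$, so they come from admissible utility vectors. The first action is played exactly on $C$. There, swapping it for the action $f_d$ has conditional expected gain
$$f_d(Z+v/3)=f_d(Z)+\tfrac13\ge\tfrac13-r\ge\tfrac14 .$$
Therefore $\mathrm{Reg}_{j+1}\ge p2^{-j}/4=\varepsilon$.

**The measure is small.** Fix $\gamma>0$, and choose $L$ and the $\eta_i$ by Lemma 4.1 below. Compare two batches of size $m$, each with a random $\ell$ shared by its samples. In the first, a single $\sigma$ is drawn uniformly from $\{\pm1\}$. In the second, $\sigma=0$.

The set of hidden positions has the same law in both batches. It has at least $m_j$ elements with probability at most $\binom m{m_j}p^{m_j}$. Conditionally on any smaller set, the batches are within $\gamma$ in total variation. Since $|h|\le1$ and $\Phi(P_{\ell,0})=0$,
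$$\tfrac12\,\mathbb E_\ell\big[\Phi(P_{\ell,1})+\Phi(P_{\ell,-1})\big]\le2\gamma+2\binom m{m_j}p^{m_j}.$$
Because $\Phi\ge0$, some $\ell$ satisfies $\Phi(P_{\ell,1})\le4\gamma+4\binom m{m_j}p^{m_j}$. Letting $\gamma\downarrow0$ proves the inequality.

If $m<m_j$, its right side is zero. For general $m$, control with exponent $\beta$ gives $\varepsilon^\beta=O(\varepsilon^{m_j})$ as $\varepsilon\downarrow0$, so $\beta\ge m_j$. ∎

**Lemma 4.1.** *For every $\gamma>0$, the parameters $L$ and $\eta_i$ can be chosen with the following property. Take $n\le q_j+1$ hidden samples sharing a random $\ell$ and one value of $\sigma$. The laws of $(Z^{(a)},Y^{(a)})_{a\le n}$ under uniform $\sigma\in\{\pm1\}$ and under $\sigma=0$ are within $\gamma$ in total variation.*

*Proof.* By taking marginals, we may assume $n=q_j+1$. Choose $L$ so that the $n$ levels are distinct with probability at least $1-\gamma/2$. Condition on distinct levels. There are finitely many possibilities, so the choices below can be made uniformly over them.

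For $i\in\Lambda_j$, let $J_i$ consist of the $i$ samples with the largest $\tau_i$. When $j=2$, the two orders are opposite and $n=2d$, so $J_d$ and $J_{d-1}$ are disjoint. For either value of $j$, exactly one sample belongs to no $J_i$.

Define the *flattened model* by omitting the term $\eta_i^{\tau_i}\xi_i$ from (4) for the samples in $J_i$. The definition of $s$ is unchanged, and the predictions still lie in $\mathcal B$.

**In the flattened model, the two laws coincide.** The $q_j$ signs of $\xi^{(a)}_i$ with $a\in J_i$ do not affect any prediction. Together with a uniform $\sigma$, they are $n$ fair coins, independent of the predictions and of the remaining signs. Given the remaining signs, these coins map bijectively to $(\sigma s^{(a)})_{a\le n}$. Indeed, the leftover sample determines $\sigma$, and every other sample has a coin of its own. The products $\sigma s^{(a)}$ are therefore independent fair signs given the predictions. So the labels are conditionally independent with means $Z^{(a)}$, exactly as when $\sigma=0$.

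**Flattening one coordinate costs little.** Fix $i\in\Lambda_j$, and write $\eta=\eta_i$, $t_a=\tau_i^{(a)}$ and $\zeta_a=\xi_i^{(a)}$. Condition on all variables used to generate the earlier, unflattened coordinates $x_a=Z^{(a)}_{<i}$. The points $x_a$ with $a\in J_i$ are almost surely affinely independent, since they have a joint density (for $i=1$ this is trivial).

Let $\psi$ be the affine function with $\psi(x_a)=\eta^{t_a}\zeta_a$ for $a\in J_i$. Put
$$\ell_i'=\ell_i-\psi,\qquad \zeta'_a=\zeta_a-\eta^{-t_a}\psi(x_a)\ \ (a\notin J_i),\qquad \zeta'_a=\zeta_a\ \ (a\in J_i).$$
Then $Z_i^{(a)}=\ell_i'(x_a)$ for $a\in J_i$, and $Z_i^{(a)}=\ell_i'(x_a)-\eta^{t_a}\zeta_a'$ otherwise. These are the flattened formulas evaluated at $(\ell_i',\zeta')$.

Every level in $J_i$ exceeds every level outside it. Hence $\psi$ and the numbers $\eta^{-t_a}\psi(x_a)$ for $a\notin J_i$ are $O(\eta)$. Given $(\zeta_a)_{a\in J_i}$, we have thus translated $(\ell_i,(\zeta_a)_{a\notin J_i})$, which has a fixed density, by a deterministic vector tending to zero.

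Translation is continuous in $L^1$, so the laws of $(\ell_i',\zeta')$ and $(\ell_i,\zeta)$ approach each other in total variation as $\eta\downarrow0$. Also, $\zeta'$ and $\zeta$ have the same signs with probability tending to one. Flattening coordinate $i$ therefore changes the conditional law of $(Z_i^{(a)},\operatorname{sign}\xi_i^{(a)})_{a\le n}$ by $o(1)$ in total variation. Dominated convergence removes the conditioning.

**Choice of scales.** If $j=2$, first choose $\eta_{d-1}$ so that this change is at most $\gamma/8$ for $i=d-1$. Then, for either $j$, choose $\eta_d$ so that it is at most $\gamma/8$ for $i=d$.

Flatten coordinate $d$, and then coordinate $d-1$ if $j=2$. The second step costs at most $\gamma/8$ regardless of $\eta_d$, because coordinate $d$ and its signs are generated from the earlier coordinates by the same Markov kernel on both sides. The joint law of the predictions and signs thus changes by at most $\gamma/4$.

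The labels are generated from the predictions, the signs and $\sigma$. So each of the two conditional laws is within $\gamma/4$ of their common flattened version. Adding $\gamma/2$ for repeated levels completes the proof. ∎

The table in Section 1 follows from Theorems 2–4 and the monotonicity of $\mathrm{Reg}_A$ in $A$. In particular, no two-sample measure controls two-action regret, even for $K=2$, whereas a three-sample ESD does.

For halfspaces, the constants also match up to a factor independent of $K$. Theorem 1 gives
$$\mathrm{KS}_1\le1.6\;\mathrm{ESD}_1^{1/(K+1)}.$$
By Theorem 4, no $(K+1)$-sample measure satisfies this inequality with $1/13$ in place of $1.6$.

## 6 Conclusions

We strengthened the zero-set theorem for ESD to a distribution-free inequality for the full multiclass prediction, while keeping the measure tuning-free and unbiasedly estimable. The resulting exponent and batch size are optimal among all such measures whenever there are at most three actions or at most three classes. When both numbers are at least four, our bounds leave a gap. The results concern the value of the loss and its estimation. We have not studied its gradients or its performance in training.

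## Appendix A: Proof that the Estimator Is Unbiased and Concentrated

*Proof of Theorem 2.* Write $m=m_j$, and regard each Gaussian vector as part of its sample. For pivots $S$ and two further samples $a\ne a'$, let
$$h=\chi_a\chi_{a'}\langle R^{(a)},R^{(a')}\rangle .$$
Then $|h|\le1$ and $\mathbb E[h\mid\text{pivots}]=\|\hat D\|^2$. Since $T_S$ averages $h$ over the pairs $(a,a')$, it is unbiased and bounded by one.

The statistic $T$ averages $h$ over all ordered $m$-tuples of distinct indices. Following Hoeffding (1948), we sort the covariances of two such terms by the overlap of their tuples. Disjoint tuples contribute zero.

Suppose that the tuples share exactly one sample. Their covariance equals the covariance of their conditional expectations given that sample. Each conditional expectation has second moment at most $\mathrm{ESD}_j$:

- If the sample is a pivot, the conditional expectation lies in $[0,1]$ and has mean $\mathrm{ESD}_j$.
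- Otherwise it equals $\mathbb E[\chi_a\langle R^{(a)},\hat D\rangle\mid\text{sample }a]$. Its absolute value is at most $\mathbb E\|\hat D\|\le\mathrm{ESD}_j^{1/2}$.

By Cauchy–Schwarz, this covariance is at most $\mathrm{ESD}_j$. For larger overlaps it is at most one.

Two independent uniform tuples overlap with probability at most $m^2/N$. They share two or more indices with probability at most $\binom m2\frac{m(m-1)}{N(N-1)}\le\frac{m^4}{2N^2}$. Adding the two contributions gives the bound. ∎

## Appendix B: Proof that Pivot-ESD Bounds Swap Regret

*Proof of Theorem 3.* The region $Q_b=\{z:b(z)=b\}$ is defined by $A-1$ affine inequalities, strict or weak. On this region, $(u_{\pi(b)}-u_b)\cdot Z\le0$. The gain from $\pi$ is therefore at most
$$\sum_b(u_{\pi(b)}-u_b)\cdot D(Q_b)\le\sqrt{8K}\sum_b\|D(Q_b)\|.$$
Lemma 3.1 with $n=A-1$ gives the first inequality, and Theorem 1 gives the second. ∎

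**Lemma 3.1.** *If $Q$ is defined by at most $n$ affine inequalities, strict or weak, with $n\ge1$ and $j=\min(n,d)$, then $\|D(Q)\|\le(2n^2)^j\,\mathrm{KS}_j$.*

*Proof.* We eliminate one variable at a time, as in the standard vertical decomposition of a polyhedron. For $0\le k\le j$, let $M_k$ be the supremum of $\|D(Q\cap C)\|$ over the following pairs. The set $C$ is a cell of depth $k$, or all of $\mathbb R^d$ when $k=0$. The set $Q$ is defined by at most $n-k$ affine inequalities in $z_1,\dots,z_{d-k}$.

When $k=j$, there are no inequalities left or no variables left. Thus $Q$ is empty or the whole space, and $M_j=\mathrm{KS}_j$. It remains to show that $M_k\le2n^2M_{k+1}$ for $k<j$.

Put $i=d-k$. The indicators of $\{f\le0\}$ and $\{f<0\}$ are the pointwise limits, as $\eta\downarrow0$, of those of $\{f+\eta^2z_i\le\eta\}$ and $\{f+\eta^2z_i\le-\eta\}$, respectively. The same holds if the approximating inequalities are strict. For small $\eta$, the coefficient of $z_i$ is nonzero. By dominated convergence, we may therefore assume that $Q$ is given by $\alpha$ upper bounds $z_i\le U_a(z_{<i})$ and $\beta$ lower bounds $z_i>L_b(z_{<i})$. Adding the redundant bound $z_i\le1$ if needed, we have $1\le\alpha+\beta\le n-k$.

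Let $E_a$ be the set where $a$ is the first index minimizing $U_a$. Let $F_b$ be the set where $b$ is the first index maximizing $L_b$. These sets are defined by $\alpha-1$ and $\beta-1$ inequalities in $z_{<i}$. On $\Delta$,
$$I(z\in Q)=\begin{cases}\sum_{a,b}I(z\in E_a\cap F_b,\ L_b<U_a)\,\big[I(z_i\le U_a)-I(z_i\le L_b)\big],&\alpha,\beta\ge1,\\[2pt] \sum_aI(z\in E_a)\,I(z_i\le U_a),&\beta=0,\\[2pt] \sum_bI(z\in F_b)\,\big[I(z_i\le1)-I(z_i\le L_b)\big],&\alpha=0.\end{cases}$$
There are at most $2n^2$ signed terms. Each has one upper bound on $z_i$, which joins $C$ to form a cell of depth $k+1$. Each also has at most $\alpha+\beta-1\le n-k-1$ inequalities in $z_{<i}$. Hence $M_k\le2n^2M_{k+1}$. ∎
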